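# A short proof of the identification of separable effects in competing event settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an event of interest is subject to competing events, the separable effects describe what would happen if two components of a treatment were assigned different values. Stensrud et al. (2020) identified these effects from a two-arm study by a g-formula that allows for time-varying covariates and loss to follow-up. Here we give a short proof of their theorem. Restricting to the uncensored individuals in one treatment arm multiplies a counterfactual distribution by a function of the past, and so leaves the conditional distribution of the next variable unchanged. This observation handles all factors of the g-formula at once. The proof has no auxiliary lemmas, case distinctions or divisions, and it is the same for discrete and continuous covariates. Separately, we clarify when the original positivity conditions give the g-formula a definite value.

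**Key words:** Causal inference; Censoring; Competing events; G-formula; Separable effects.

## 1. Introduction

A treatment can change the risk of an event by changing the risk of another event that precludes it. For example, a drug that prevents early death may increase the incidence of dementia merely because more of its users grow old. The *separable effects* [1], which build on ideas from mediation analysis [2, 3], address this ambiguity by comparing interventions on two components of the treatment.

Stensrud et al. [4, Theorem 1] showed that a g-formula [5] identifies the risk under each such intervention, even with time-varying covariates and censoring. Their proof factorizes the counterfactual risk and converts the factors into observed quantities. The conversion takes two lemmas, each with four parts. The longer lemma repeatedly rewrites a conditional probability as a ratio and applies exchangeability, positivity and consistency to it. Related identification results have been derived by similar conversions [6, 7], and the theorem has been extended to sustained treatments [8]. The closest short argument that we know is that of Robins, Richardson and Shpitser [9, Proposition 1], for one mediator and one outcome without censoring. They observe that two arms of a trial determine all four when no variable's conditional distribution depends on both components.

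In this paper, we prove the full theorem without converting any conditional probability. We take the conditional distributions of the four-arm trial, for which the g-formula is the chain rule, and verify in one calculation that they are also conditional distributions of the observed data.

The ingredients are known, and our contribution is to combine them into a shorter argument. The first step is the observation in [9]. The calculation is the likelihood factorization that underlies coarsening at random [10] and inverse probability weighting [11]; see [12] for a likelihood ratio approach to g-formulas in continuous time. Conditional distributions shared between regimes are central to the notion of stability of Dawid and Didelez [13]. From Gill and Robins [14] we take the distinction between the correctness of a g-formula and the uniqueness of its value.

In Section 2, we describe the observed data. In Section 3, we recall the treatment decomposition and the separable effects. In Section 4, we state the identification conditions and the g-formula. In Section 5, we compare the new proof with the original. The proof itself is in Appendix A. Appendix B, which the proof does not use, concerns positivity. All references to [4] are to its 2020 arXiv version.

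## 2. Observed data structure

Let $L_0$ denote baseline covariates and $A\in\{0,1\}$ the assigned treatment. For $k=1,\dots,K+1$, let $C_k$, $D_k$ and $Y_k$ indicate that censoring, the competing event and the event of interest, respectively, have occurred by interval $k$. These indicators are nondecreasing in $k$, and $C_0\equiv D_0\equiv Y_0\equiv 0$. If $D_k=1$ and $Y_{k-1}=0$, then the event of interest never occurs. The covariates in interval $k$ are partitioned as $L_k=(L_{A_D,k},L_{A_Y,k})$ and may be discrete, continuous or mixed random vectors. The order within an interval is $(C_k,D_k,Y_k,L_{A_D,k},L_{A_Y,k})$. Overbars denote histories and underlines denote futures.

We list the variables other than treatment and censoring in temporal order,

$$
(X_0,X_1,\dots,X_{4K+2})=(L_0,\;D_1,Y_1,L_{A_D,1},L_{A_Y,1},\;\dots,\;D_{K+1},Y_{K+1}),
$$

so that $X_m$ belongs to interval $t(m)=\lceil m/4\rceil$. A value $\bar x_m$ of $\bar X_m$ is *event-free* if all of its $D$ and $Y$ entries are zero. We write $l_0,l_1,\dots$ for its covariate entries. Let

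$$
E_s=\{\bar x_{4s+2}:\ \bar x_{4s+1}\text{ is event-free and }x_{4s+2}=1\}
$$

be the set of histories in which the event of interest occurs in interval $s+1$. Then $\{Y_{k+1}=1\}$ is the disjoint union of the events $\{\bar X_{4s+2}\in E_s\}$, $s=0,\dots,k$. The same is true under each intervention below.

## 3. Generalized decomposition assumption and separable effects

Suppose that $A$ has binary components $A_Y$ and $A_D$, which both equal $A$ in the observed data. A superscript $a$ denotes a counterfactual under $A=a$, and a superscript $a_Y,a_D$ denotes a counterfactual under $A_Y=a_Y$, $A_D=a_D$. Every intervention also eliminates censoring, and we suppress the superscript $\bar c=0$. No intervention affects $L_0$.

We use the generalized decomposition assumption in the form in which it enters the proof in [4, Appendix B]:

$$
X_m^{a_Y=a,\,a_D=a}=X_m^{a}\qquad\text{for all } m \text{ and } a\in\{0,1\}.\tag{1}
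$$

The separable effects are contrasts of the risks $\Pr(Y_{k+1}^{a_Y,a_D}=1)$ in which one component varies and the other is fixed. It therefore suffices to identify these risks.

## 4. Identification of separable effects

The following are the conditions of [4, Appendix B], for $a\in\{0,1\}$ and $k\in\{0,\dots,K\}$.

**1. Exchangeability:**

$$
(\bar Y^a_{K+1},\bar D^a_{K+1},\bar L^a_{K+1})\perp\!\!\!\perp A\mid L_0,\tag{2}
$$

$$
(\underline Y^a_{k+1},\underline D^a_{k+1},\underline L^a_{k+1})\perp\!\!\!\perp C_{k+1}\mid C_k=D_k=Y_k=0,\ \bar L_k,\ A.\tag{3}
$$

**2. Consistency:**

$$
A=a,\ C_{k+1}=0\implies(\bar Y_{k+1},\bar D_{k+1},\bar L_{k+1})=(\bar Y^a_{k+1},\bar D^a_{k+1},\bar L^a_{k+1}).\tag{4}
$$

**3. Positivity:** almost surely on the respective conditioning events,

$$
\Pr(A=a\mid L_0)>0,\tag{5}
$$

$$
\Pr(A=a\mid C_{k+1}=D_{k+1}=Y_k=0,\bar L_k)>0,\tag{6}
$$

$$
\Pr(C_{k+1}=0\mid C_k=D_k=Y_k=0,\bar L_k,A)>0.\tag{7}
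$$

**4. Dismissible component conditions:** let $G$ be an uncensored trial that randomizes individuals to all four values of $(A_Y,A_D)$, so that the data in arm $(a_Y,a_D)$ are distributed as $\bar X_{4K+2}^{a_Y,a_D}$. With every variable taken in $G$,

$$
Y_{k+1}\perp\!\!\!\perp A_D\mid A_Y,\ D_{k+1}=Y_k=0,\ \bar L_k,\tag{8}
$$

$$
D_{k+1}\perp\!\!\!\perp A_Y\mid A_D,\ D_k=Y_k=0,\ \bar L_k,\tag{9}
$$

$$
L_{A_Y,k}\perp\!\!\!\perp A_D\mid A_Y,\ D_k=Y_k=0,\ \bar L_{k-1},\ L_{A_D,k},\tag{10}
$$

$$
L_{A_D,k}\perp\!\!\!\perp A_Y\mid A_D,\ D_k=Y_k=0,\ \bar L_{k-1}.\tag{11}
$$

The component that is conditioned on alternates along our list of variables. For $m\ge1$, define $(A_m,a_m)=(A_D,a_D)$ if $m$ is odd and $(A_m,a_m)=(A_Y,a_Y)$ if $m$ is even. Then (8)–(11) are the cases $m=4k+2$, $4k+1$, $4k$ and $4k-1$ of the single condition

$$
X_m(G)\perp\!\!\!\perp (A_Y(G),A_D(G))\mid A_m(G),\ \bar X_{m-1}(G)\quad\text{on event-free histories.}\tag{12}
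$$

We need (10) and (11) only for $k\geq 1$.

### 4.1. The g-formula for separable effects

For discrete covariates, the g-formula for $\Pr(Y_{k+1}^{a_Y,a_D}=1)$ is

$$
\begin{aligned}
\sum_{s=0}^k\sum_{\bar l_s}\ &\Pr(L_0=l_0)\,\Pr(Y_{s+1}=1\mid C_{s+1}=D_{s+1}=Y_s=0,\bar l_s,A=a_Y)\\
&\times\prod_{j=0}^s\Pr(D_{j+1}=0\mid C_{j+1}=D_j=Y_j=0,\bar l_j,A=a_D)\\
&\times\prod_{j=1}^s\Big\{\Pr(Y_j=0\mid C_j=D_j=Y_{j-1}=0,\bar l_{j-1},A=a_Y)\\
&\qquad\quad\times\Pr(l_{A_D,j}\mid C_j=D_j=Y_j=0,\bar l_{j-1},A=a_D)\\
&\qquad\quad\times\Pr(l_{A_Y,j}\mid C_j=D_j=Y_j=0,\bar l_{j-1},l_{A_D,j},A=a_Y)\Big\},
\end{aligned}\tag{13}
$$

where a lower-case covariate stands for the event that the covariate takes that value. In the notation of Section 2, and for general covariates, this is

$$
\sum_{s=0}^k\int_{E_s}\Pr(L_0\in dx_0)\prod_{m=1}^{4s+2}\Pr\big(X_m\in dx_m\mid \bar X_{m-1}=\bar x_{m-1},\,C_{t(m)}=0,\,A=a_m\big).\tag{14}
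$$

The theorem of Stensrud et al. asserts that this expression equals $\Pr(Y_{k+1}^{a_Y,a_D}=1)$. We prove it in Appendix A.

### 4.2. Interpretation of the g-formula

Two points about the statement deserve comment. First, [4] writes the baseline factor as $\Pr(l_{A_Y,0}\mid l_{A_D,0},A=a_Y)\Pr(l_{A_D,0}\mid A=a_D)$. This equals our factor $\Pr(L_0=l_0)$ when $A$ is randomized independently of $L_0$. When $A$ depends on $L_0$, which (2) permits, the marginal distribution must be used, as it is in [1]. For example, suppose that there is no censoring or competing event and that $Y_1=L_0\in\{0,1\}$ under every intervention. Then the risk is $\Pr(L_0=1)$, whereas conditioning on treatment gives $\Pr(L_0=1\mid A=a)$ at $a_Y=a_D=a$.

Second, a conditional distribution is determined only outside a null set, and any admissible choice is called a *version*. We say that (14) is *well defined* if all versions give it the same value. Any claim that the risk equals (14) presupposes this. For discrete covariates, it is automatic when the conditioning events in (13) have positive probability. It also holds when each term with an undefined factor contains a zero factor.

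In Appendix B we show that (5)–(7) make (14) well defined unless the competing event is certain after some histories. In that exceptional case, which is not discussed in [4], the risk need not be identified by any formula.

## 5. Discussion

We have shown that the identification theorem follows from two factorizations, (15) and (18) below, which have the same last factor. Compared with the proof in [4], the argument is simpler in three ways.

First, we compute the probability of remaining under observation given the counterfactual history, rather than the distribution of a counterfactual given continued observation. Each interval then contributes one multiplicative factor. This replaces the iterated manipulation of ratios in [4, Lemma 2], which is the main part of the original proof.

Second, we exhibit conditional distributions that work instead of solving for them. We never divide, so there are no denominators whose positivity must be checked, and continuous covariates need no separate treatment.

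Third, the four types of variable are handled by one calculation, as are the cases $a_Y=a_D$ and $a_Y\neq a_D$. The eight intermediate identities in [4, Lemmas 1 and 2] are not needed, and no step is left to analogy.

The proof uses no graphical model and no earlier g-formula theorem. The number of components also plays no role. With the list $(L_0,D_1,Y_1,L_1,\dots)$ and $A_m$ cycling through $A_D,A_Y,A_Z$, the same argument applies to the three-way decomposition in [4, Appendix E].

## Appendix A. Proof of identifiability

**Theorem 1.** *Suppose that (1)–(4) and (8)–(11) hold. Then the observed conditional distributions in (14) have versions for which (14) equals $\Pr(Y_{k+1}^{a_Y,a_D}=1)$ for all $k\in\{0,\dots,K\}$ and $a_Y,a_D\in\{0,1\}$. In particular, the g-formula equals this risk whenever it is well defined.*

*Proof.* Fix $m\in\{1,\dots,4K+2\}$ and write $t=t(m)$. Each display below is an equality of measures on the set of $\bar x_m$ for which $\bar x_{m-1}$ is event-free. For discrete covariates, read "$\in dx$" as "$=x$".

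Let $q_m^a(dx_m\mid\bar x_{m-1})$ be a conditional distribution of $X_m(G)$ given $\bar X_{m-1}(G)=\bar x_{m-1}$ and $A_m(G)=a$. By (12), it remains one when we also condition on the other component. In arm $(a_Y,a_D)$ of $G$, this says that

$$
\Pr(\bar X_m^{a_Y,a_D}\in d\bar x_m)=\Pr(\bar X_{m-1}^{a_Y,a_D}\in d\bar x_{m-1})\;q_m^{a_m}(dx_m\mid\bar x_{m-1}).\tag{15}
$$

Iterating (15), integrating over $E_s$ and summing over $s\le k$ expresses $\Pr(Y_{k+1}^{a_Y,a_D}=1)$ as (14), with $q_m^{a_m}$ as the $m$th factor. It remains to show that $q_m^a$ is a version of $\Pr(X_m\in dx_m\mid\bar X_{m-1}=\bar x_{m-1},C_t=0,A=a)$.

For $0\le j<t$, take any versions of

$$
\pi_0=\Pr(A=a\mid L_0=l_0),\qquad \pi_{j+1}=\Pr(C_{j+1}=0\mid C_j=D_j=Y_j=0,\bar L_j=\bar l_j,A=a).
$$

Because $4j\le m-1$, these are functions of $\bar x_{m-1}$ alone. By (2) and $C_0\equiv0$,

$$
\Pr(\bar X_m^a\in d\bar x_m,\,C_0=0,\,A=a)=\pi_0\,\Pr(\bar X_m^a\in d\bar x_m).\tag{16}
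$$

On $\{C_j=0,A=a\}$, consistency (4) makes the entries of $\bar X_m^a$ through interval $j$ equal to the observed ones. Specifying them therefore amounts to specifying $D_j=Y_j=0$ and $\bar L_j=\bar l_j$. Given this information, the later entries of $\bar X_m^a$ are independent of $C_{j+1}$ by (3). Hence, for $0\le j<t$,

$$
\Pr(\bar X_m^a\in d\bar x_m,\,C_{j+1}=0,\,A=a)=\pi_{j+1}\,\Pr(\bar X_m^a\in d\bar x_m,\,C_j=0,\,A=a).\tag{17}
$$

It follows that

$$
\begin{aligned}
\Pr(\bar X_m\in d\bar x_m,\,C_t=0,\,A=a)&=\pi_0\cdots\pi_t\,\Pr(\bar X_m^a\in d\bar x_m)\\
&=\big[\pi_0\cdots\pi_t\,\Pr(\bar X_{m-1}^a\in d\bar x_{m-1})\big]\;q_m^a(dx_m\mid\bar x_{m-1}),
\end{aligned}\tag{18}
$$

where the first equality uses (4), (17) and (16), and the second uses (1) and (15) with $a_Y=a_D=a$. The bracket does not involve $x_m$, so integrating out $x_m$ shows that it equals $\Pr(\bar X_{m-1}\in d\bar x_{m-1},C_t=0,A=a)$. Thus (18) is the defining property of the required conditional distribution. $\square$

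## Appendix B. Positivity and the value of the g-formula

Here we ask when the positivity conditions make (14) well defined. This question concerns only the distribution of the observed data.

**Lemma 1.** *Suppose that (5)–(7) hold and that, for $k=0,\dots,K$, almost surely on the conditioning event,*

$$
\Pr(D_{k+1}=0\mid C_{k+1}=D_k=Y_k=0,\bar L_k,A)>0.\tag{19}
$$

*Then (14) is well defined for all $k$, $a_Y$ and $a_D$.*

*Proof.* Define the measures

$$
\nu_m=\Pr(\bar X_m\in\cdot\,,\ C_{t(m)}=0),\qquad \mu_m=\Pr(\bar X_{m-1}\in\cdot\,,\ C_{t(m)}=0,\ A=a_m).
$$

We first show that $\nu_{m-1}\ll\mu_m$ on event-free histories. Let $B$ be a set of such histories with $\nu_{m-1}(B)>0$. Let $D_{j+1}$ be the first competing event indicator among $X_{m-1},X_m,\dots$, and put

$$
F=\{\bar X_{m-1}\in B,\ C_{j+1}=D_{j+1}=Y_j=0\}.
$$

If $X_{m-1}$ is $D_{j+1}$, then $\Pr(F)=\nu_{m-1}(B)>0$. Otherwise, $\nu_{m-1}(B)$ is the probability that $C_j=D_j=Y_j=0$ and $\bar L_j$ lies in a given set, so (7) and (19) give $\Pr(F)>0$. By (6), $\Pr(F,A=a_m)>0$. Since $t(m)\le j+1$, we obtain $\mu_m(B)>0$.

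Now let $Q_m$ be the measure formed by factors $0,\dots,m$ of (14), restricted to event-free $\bar x_{m-1}$. We show by induction that $Q_m$ does not depend on the versions and that $Q_m\ll\nu_m$. For $m=0$ we have $Q_0=\nu_0$. If the claim holds for $m-1$, then $Q_{m-1}\ll\mu_m$ on event-free histories. Two versions of the $m$th factor agree $\mu_m$-almost everywhere, so they give the same $Q_m$. Moreover, the product of $\mu_m$ and that factor is $\Pr(\bar X_m\in\cdot\,,C_{t(m)}=0,A=a_m)\le\nu_m$, so $Q_m\ll\nu_m$. The lemma follows because (14) equals $\sum_{s=0}^kQ_{4s+2}(E_s)$. $\square$

To see what can happen when (19) fails, take $K=1$, with no censoring, no baseline covariates and $D_1=Y_1=0$. Let $A$ and an unmeasured variable $U$ be independent Bernoulli$(1/2)$ variables, and fix $\theta\in\{0,1\}$. Under $(a_Y,a_D)$, let

$$
L_1=L_{A_Y,1}=a_YU,\qquad D_2=a_DL_1,\qquad Y_2=\theta L_1(1-D_2),
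$$

and generate the observed data by setting $a_Y=a_D=A$. Conditions (1)–(5) and (7)–(11) hold by construction. Condition (6) holds at $k=0$ by randomization. It holds at $k=1$ because every observed individual with $D_2=0$ has $L_1=0$, and such individuals occur in both arms.

The observed $Y_2$ is always zero, so the observed distribution is the same for both values of $\theta$. Nevertheless,

$$
\Pr(Y_2^{a_Y=1,a_D=0}=1)=\theta/2.
$$

This risk is therefore not identified. Correspondingly, (13) gives weight $1/2$ to $l_1=1$ and then conditions on the null event $\{L_1=1,A=0\}$. Thus the requirement in Theorem 1 that the g-formula be well defined cannot be removed, even under (5)–(7).
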